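# Optimal Bicriteria Submodular Maximization over Every Convex Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tight guarantees for constrained submodular maximization have so far been obtained one family of constraints at a time. We give a single polynomial time algorithm that is optimal for all non-degenerate solvable convex constraints, down-closed or not, and for every constant bound on the allowed violation. Its input includes a convex set $P$ that defines the optimum and a convex set $Q\supseteq P$ of allowed outputs. It guarantees the ratio $\gamma(P,Q)-\varepsilon$, while beating $\gamma(P,Q)$ on refinements of the same pair takes exponentially many value queries. Hence, every family of such constraints that is closed under refinement has a sharp approximation threshold, which can be approached in polynomial time. This yields optimal algorithms for non-monotone objectives at every infeasibility ratio $\beta\ge1$, at every constraint density, and over matroid bases of every fractional packing number.

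**keywords:** submodular function, bicriteria optimization, convex constraint, symmetry gap, regularity lemma

## 1 Introduction

Let $N$ be a ground set of $n$ elements. A function $f\colon2^N\to\mathbb R_{\ge0}$ is *submodular* if the marginal value $f(S\cup\{u\})-f(S)$ of an element $u\notin S$ can only drop as $S$ grows. It is *monotone* if all marginal values are non-negative. Its *multilinear extension* $F(x)$ is the expected value of a set containing each $u$ independently with probability $x_u$. Algorithms access $f$ through value queries.

Feldman and Kuhnle [5] studied algorithms that may violate a convex constraint $P\subseteq[0,1]^N$. With infeasibility ratio $\beta\ge1$, such an algorithm may output any point of
$$P_\beta=\{x\in[0,1]^N : y_1\le x\le\beta y_2\text{ for some }y_1,y_2\in P\}.$$
We consider any pair of convex sets $P\subseteq Q\subseteq P_\beta$. An *$\alpha$-approximation for $(P,Q)$* outputs $x\in Q$ with $\mathbb E[F(x)]\ge\alpha\max_PF$. The choice $Q=P$ is ordinary constrained maximization. We ask whether one efficient algorithm can achieve the best possible $\alpha$ for every pair.

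**Remark.** A single pair has a fixed size, so its difficulty is measured on its *refinements* [16]. The set $P^{(k)}\subseteq[0,1]^{N\times[k]}$ consists of the vectors whose averages over the $k$ copies of each element form a point of $P$. Refinement commutes with passing to $P_\beta$. It preserves cardinality, matroid and matroid base constraints, together with their densities and packing numbers.

Three lines of work lead to our question.

- For monotone objectives and cardinality constraints, [5] found the exact trade-off between value and violation at every density. For general objectives their bounds are far apart, and they showed that some non-down-closed sets admit no useful guarantee. Thus, the achievable ratio depends strongly on the individual constraint. Other geometry-dependent bounds appear in [2, 11, 16].

- Vondrák's symmetry gap [16] gives inapproximability results for the refinements of a constraint, but it comes with no matching algorithm. Moreover, the tight instances of [5] had to be built without it.

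- Chen, Gao, Lin, Sun and Zhang [4], following [1, 2], characterized the optimal single-criterion ratio $\chi\in[0.464,0.471]$ for the *worst* down-closed set. Their algorithm outputs points dominated by its current iterate. It relies on down-closedness, and its guarantee does not improve with a better constraint or with an allowed violation.

For constraint satisfaction problems, a universal optimal algorithm is known under the Unique Games Conjecture [14]. We prove an unconditional counterpart for submodular maximization.

### 1.1 Our Results

Our results have a *general case* and a *monotone case*. In the monotone case $f$ is monotone, and all balanced functions, models and witnesses defined below must also be non-decreasing. The following notion of balance is due to [4].

**Definition 1.1.** Let $G(a,b)$ be a non-negative $C^2$ function on $[0,1]^N\times[0,1]^N$ whose second partial derivatives are all non-positive, and let $g(x)=G(x,x)$. We call $G$ *$y$-balanced* if $\partial_{a_u}G(x,x)=y_u\,\partial_ug(x)$ for all $x$ and $u$. Define
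$$\gamma(P,Q)=\inf\left\{\frac{\max_{x\in Q}g(x)}{G(\mathbf 1,\mathbf 0)} : y\in P,\ G\text{ is $y$-balanced},\ G(\mathbf 1,\mathbf 0)>0\right\}.$$

Constant functions show that $\gamma(P,Q)\le1$. Convex sets in this paper are non-empty and compact, and a set is *solvable* if linear functions can be optimized over it efficiently. Our main result is the next theorem.

**Theorem 1.2.** *For all constants $\varepsilon>0$ and $\beta\ge1$, there is a randomized algorithm with the following property. It is given $f$, solvable convex sets $P\subseteq Q\subseteq P_\beta$, and a number $\Delta$ such that $P$ meets $[1/\Delta,1-1/\Delta]^N$. It runs in time polynomial in $n$ and $\Delta$, and it is a $(\gamma(P,Q)-\varepsilon)$-approximation for $(P,Q)$.*

The condition on $\Delta$ only excludes degenerate sets. For a $0/1$ polytope one can take $\Delta=2n$ after eliminating the coordinates that are constant on it. If $P$ is a solvable rational polytope, then $P_\beta$ is solvable too [7].

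The matching lower bound adapts the arguments of [4, 16].

**Theorem 1.3.** *For every $\alpha>\gamma(P,Q)$ there is $c>0$ such that, for infinitely many $k$, every $\alpha$-approximation for $(P^{(k)},Q^{(k)})$ makes at least $e^{ck}$ value queries.*

**Corollary 1.4.** *Consider a refinement-closed family of pairs as in Theorem 1.2, with $\beta$ constant and $\Delta$ polynomial in $n$. Let $\gamma^*$ be the infimum of $\gamma(P,Q)$ over the family. Every ratio below $\gamma^*$ is achievable in polynomial time, and every ratio above $\gamma^*$ requires exponentially many queries.*

The corollary transfers to sets whenever rounding is lossless. This includes independent sets and bases of a matroid [3, 16], and unions of $\beta$ independent sets for integral $\beta$ [5]. In particular, we get an optimal algorithm for each family in Table 1.

| Family | Earlier algorithm | Earlier hardness |
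|---|---|---|
| Down-closed, infeasibility $\beta$ | $\frac12-\varepsilon$ at $\beta=O(1/\varepsilon)$ [5]; $\beta=2$ follows from [2] | $2e^{-\beta/2}(1-e^{-\beta/2})$ for $\beta\le2\ln2$ [5] |
| Down-closed, containing $\zeta\mathbf 1$ with $0<\zeta<\frac12$ | $\max\{\chi,\frac{4(1-\zeta)}{(3-2\zeta)^2}\}$ [2, 4] | non-matching bounds [2] |
| Matroid bases, packing number $\nu\le2$ | $\frac12(1-\frac1\nu)$ [16] | $1-e^{-1/k}$ for $\nu=\frac k{k-1}$ [12] |

*Table 1: Some gaps for general objectives that Corollary 1.4 closes.*

**Techniques.** As in [2, 4, 13], the algorithm runs gradient ascent on linear upper bounds for the optimum. Two obstacles are new.

First, the right outputs for an iterate $y$ form a distribution over $Q$ that depends on the global geometry of $Q$. We compress this distribution into a *template* of constant size, which the algorithm matches to $Q$ by convex programming.

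Second, small coordinates occur at many scales. Like [4], we separate them from the large ones by skipping a range of values. However, $Q$ may force them to be large in the output. We control the resulting harm by submodular minimization, and we show that templates with infinitesimal coordinates still produce real hard instances.

We note two limitations. We do not evaluate the thresholds in closed form. Also, the algorithm uses a finite table that depends only on $\varepsilon$ and $\beta$, and we prove that it exists without bounding its size. The exponent of the running time is an absolute constant.

## 2 Preliminaries

### 2.1 DR-Submodular Functions

A continuous function on a box is *DR-submodular* (DR) if it is submodular and concave in each coordinate. For a $C^2$ function, this means that all second partial derivatives are non-positive. Multilinear extensions are DR. We use three standard facts about a non-negative DR function $F$.

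- **(D1)** Let $x$ and $x+d$ lie in the box, with $d\ge0$ or $d\le0$. Then $F$ is concave between them. So $F(x+\sigma d)\ge(1-\sigma)F(x)$ for $\sigma\in[0,1]$, and $F(x+d)\le F(x)+\langle\nabla F(x),d\rangle$ if $F$ is differentiable.
- **(D2)** $F((1-\sigma)x+\sigma z)\ge(1-\sigma)^2F(x)$ for all $x,z$ in the box. This is (D1) applied to the rising coordinates and then to the falling ones.
- **(D3)** Substituting non-decreasing affine functions for the variables preserves DR. For variables in which $F$ is non-decreasing, one may also substitute non-decreasing DR functions.

### 2.2 Computation

Let $M=\max_Sf(S)$. By (D2), $\max_PF\ge M/\Delta^2$. The following tasks can be performed to inverse-polynomial additive accuracy in polynomial time, with high probability:

- estimating $F/M$ and its gradient, by sampling;
- minimizing a convex function with polynomial Lipschitz constant over a solvable set, by smoothing and the Frank–Wolfe method [9];
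- minimizing a polynomially bounded submodular function from estimated values, by subgradient descent on its Lovász extension [8].

The Frank–Wolfe method returns convex combinations of oracle answers, so its points are exactly feasible. We condition on all estimates being accurate.

### 2.3 Additional Notation

We write $z^+$ and $z^-$ for the positive and negative parts of $z$, $\odot$ for the coordinate-wise product, and $w(U)=\sum_{u\in U}w_u$. By $\operatorname{cap}_{c,c'}$ we mean a smooth, concave, non-decreasing function that is the identity up to $c$ and is constant from $c'$ on. It acts on vectors coordinate-wise.

Let $\Phi(z)=2-\exp(-\sum_iz_i)$ for $z\ge0$. Its values lie in $[1,2]$, its first derivatives lie in $(0,1]$, and its second derivatives are negative. On a compact box, adding a fixed positive multiple of $\Phi$ therefore *repairs* all sufficiently small violations of non-negativity, monotonicity and DR. The same holds when its arguments are non-negative linear forms that involve all the relevant variables.

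## 3 Warmup

This section explains why a constant number of candidate outputs should suffice. Write $\gamma=\gamma(P,Q)$.

**Lemma 3.1.** *For every $y\in P$ there is a probability measure $\mu$ on $Q$ such that $\mathbb E_{x\sim\mu}[g(x)]\ge\gamma\,G(\mathbf 1,\mathbf 0)$ for every $y$-balanced $G$.*

*Proof.* The functions $g-\gamma G(\mathbf 1,\mathbf 0)$ form a convex cone in $C(Q)$. By the definition of $\gamma$, this cone avoids the open cone of strictly negative functions. A functional separating the two cones is a non-zero positive measure, which we normalize. ∎

The measure $\mu$ may be complicated, but two kinds of averaging are available. The algorithm may average outputs, because $Q$ is convex. A hard instance may average coordinates, by (D3). The next lemma, an energy increment argument in the style of [6], makes the two kinds nearly agree.

**Lemma 3.2.** *Let $\pi$ be a positive probability vector on a finite set, which is partitioned into at most $1/\xi$ cells. For each element $u$, let $X_u\colon Q\to[0,T]$ be measurable. There are a refinement $\{A_j\}$ of the partition, a partition $\{B_i\}$ of $Q$ up to $\mu$-null sets, and multiples $v^i_j\in[0,T]$ of $\xi$, such that both partitions have at most $K(T,\xi)$ cells and:*

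1. *for $x\in B_i$, the $\pi$-average of $X_u(x)$ over $A_j$ lies in $[v^i_j,v^i_j+\xi]$;*
2. *$\sum_i\mu(B_i)\sum_j\sum_{u\in A_j}\pi_u\,\bigl|\mathbb E[X_u\mid B_i]-v^i_j\bigr|\le3\xi$.*

*Proof.* Start with the given partition $\mathcal A_0$ and with $\mathcal B_{-1}=\{Q\}$. Obtain $\mathcal B_r$ by splitting $\mathcal B_{r-1}$ according to the averages of $X$ over the cells of $\mathcal A_r$, rounded down to multiples of $\xi$. Obtain $\mathcal A_{r+1}$ by splitting $\mathcal A_r$ according to the similarly rounded numbers $\mathbb E[X_u\mid B]$, for $B\in\mathcal B_r$.

Under $\pi\times\mu$, let $Y_r=\mathbb E[X\mid\mathcal A_r\times\mathcal B_r]$ and $Y'_r=\mathbb E[X\mid\mathcal A_{r+1}\times\mathcal B_r]$. Then $Y_0,Y_0',Y_1,\dots$ is a martingale with values in $[0,T]$. So $\|Y_r'-Y_r\|_2\le\xi$ for some $r\le T^2/\xi^2$.

Take $\mathcal A_r$, $\mathcal B_r$ and the rounded averages that define $\mathcal B_r$. Part 1 is immediate. Part 2 holds because $\mathbb E[X_u\mid B_i]$ is within $\xi$ of $Y'_r$, and $Y_r$ is within $\xi$ of $v^i_j$. ∎

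## 4 Templates

In this section, we show that every compressed description of $\mu$ yields either a linear upper bound on the optimum or a hard instance. Fix constants $\varepsilon\in(0,1/10]$ and $\delta\in(0,1]$, and set
$$C=\frac{10}{\varepsilon\delta},\qquad h=\frac{\varepsilon\delta}6,\qquad\rho=\frac\varepsilon C.$$

A *template of scale $T\ge1$* consists of:

- a finite set $J$ of types, split into *dense* types $J_D$ and *sparse* types $J_R$;
- a level $\ell_j\in(0,1)$ for each $j\in J_D$, and a mass $\omega_j>0$ for each $j\in J$;
- finitely many points $v^i\in[0,1]^{J_D}\times[0,T]^{J_R}$, with probabilities $p_i$.

Proposition 4.1 assigns each template a *range* $T^*\ge T+2$. A *model* is a non-negative DR function $G(a,b,s,t)$ of
$$a,b\in[0,1+3h]^{J_D},\qquad s\in[0,1]^{J_R},\qquad t\in[0,T^*]^{J_R}$$
with the following properties.

- **(M1)** $G$ is non-decreasing in $s$, and its restriction to $s=\mathbf 0$ is $C^1$.
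- **(M2)** $G(\mathbf 0)\le C$. Raising $s$ from $\mathbf 0$ to $\mathbf 1$ always adds at most $2C$. Raising $a_j$, $b_j$ or $t_j$ adds at most $2\omega_j$ per unit.

Intuitively, $a$ and $s$ describe the elements of the optimum, while $b$ and $t$ describe the others. The optimum is the point $\star=(\mathbf 1,\mathbf 0,\mathbf 1,\mathbf 0)$. The *diagonal point* of $v=(v_D,v_R)$ is $(v_D,v_D,\mathbf 0,v_R)$, and $g(v)$ is the value of $G$ there. With derivatives taken at this point, the *defects* of $G$ are
$$e_j(v)=\begin{cases}\partial_{a_j}G-\ell_j(\partial_{a_j}G+\partial_{b_j}G)&j\in J_D,\\ G(v_D,v_D,\mathbf 1_{\{j\}},v_R)-g(v)-\partial_{t_j}G&j\in J_R.\end{cases}$$
By (M2) and (D1), they are bounded on $V=[0,1+2h]^{J_D}\times[0,T^*-1]^{J_R}$, uniformly over all models.

A *certificate* for $\gamma'\in[0,1]$ is a collection of step functions $\lambda_j$ on $V$, non-negative for $j\in J_R$, such that every model obeys
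$$\sum_ip_i\,g(v^i)+\sum_j\int_V\lambda_je_j\ \ge\ \gamma'G(\star)-60\varepsilon.\tag{1}$$

**Proposition 4.1.** *Every template has a range for which the following holds. If $\gamma'$ has no certificate, then there are a number $\nu>0$, numbers $c_i\in[0,C+4T\sum_j\omega_j]$, and a* witness *$\hat G$. The witness is a smooth non-negative DR function of $a,b\in[0,1]^{J_D}$, $s\in[0,1]^{J_R}$ and $t\in[0,\infty)^{J_R}$, and it is non-decreasing in $s$ and $t$. Call a point* regular *if $a=b$ and $s\le\nu(s+t)$. Then:*

- **(W1)** $\sum_ip_ic_i<\gamma'\hat G(\star)-59\varepsilon$.
- **(W2)** *At regular points, $\partial_{a_j}\hat G=\ell_j(\partial_{a_j}\hat G+\partial_{b_j}\hat G)$ and $\partial_{s_j}\hat G=\partial_{t_j}\hat G$.*
- **(W3)** *At a regular point with $a\ge v^i_D$, writing $z=(a,s+t)$,*
$$\hat G\le c_i+3\varepsilon+6\sum_{j\in J}\omega_j(z_j-v^i_j)^++\rho\sum_{j\in J_R}\omega_jz_j.$$
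- **(W4)** *Everywhere, $\partial_{a_j}\hat G\le7\ell_j\omega_j$.*

### 4.1 Proof of Proposition 4.1

Write $r=(a,b)$, $m_j=\ell_ja_j+(1-\ell_j)b_j$ and $\kappa=\frac12\min\{\varepsilon,\min_j\omega_j\}$. The range is specified in Step 3, using only the template.

**Step 1: a model with small defects.** Fix $\eta>0$, and partition $V$ into boxes of diameter at most $\eta$. Map each model to the vector consisting of its *slack* $\sum_ip_ig(v^i)-\gamma'G(\star)+60\varepsilon$ and the box averages of $e_j$ ($j\in J$) and of $-e_j$ ($j\in J_D$). The image of this map is convex.

Suppose the image missed the open set where the slack is negative and all averages are below $\eta$. Separation would give non-negative multipliers, not all zero, whose weighted sum on the image is at least $\eta$ times the total multiplier of the averages. The model $G=0$ shows that the multiplier of the slack is positive. Dividing by it would give a certificate.

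Hence some model $G$ has negative slack and all averages below $\eta$. Replace it by its Bernstein polynomial of degree one in each $s_j$ and of high degree in the other variables. This is again a model. These polynomials converge uniformly for integral $s$, and in $C^1$ for $s=\mathbf 0$, so the strict inequalities persist. Set $c_i=g(v^i)$, which is bounded as claimed by (M2).

**Step 2: exact balance.** Let $\vartheta$ have a smooth density supported in $[0,h']^J$, where $h'\le h$. For $r\le1+h$ and $t\le T^*-2$, define
$$G_1(a,b,s,t)=\mathbb E\,G(a+\vartheta_D,b+\vartheta_D,s,t+\vartheta_R).$$
By (M2) and (D1), we can fix $h'$ independently of $\eta$ so that $g_1\le g+\varepsilon$ and $G_1(\star)\ge G(\star)-\varepsilon$.

The defects of $G_1$ are $\bar e_j(v)=\mathbb E\,e_j(v+\vartheta)$. On each box, the density and its derivatives are constant up to $O(\eta)$, and $e_j$ is bounded. Thus $\bar e_j$ has $C^2$ norm $O(\eta)$ for dense $j$, and $\bar e_j\le O(\eta)$ for sparse $j$. Let
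$$G_2=G_1-\sum_{j\in J_D}(a_j-b_j)\,\bar e_j(m,t)+\kappa\,\Phi(m,t).$$
The sum vanishes on the diagonal and cancels the dense defects. For small $\eta$, the last term repairs the damage done by the sum and makes the sparse defects negative. Neither term involves $s$. Therefore:

- $G_2$ is smooth, non-negative, DR and non-decreasing in $s$, and raising $s$ adds at most $2C$;
- its derivatives in $a_j$, $b_j$ and $t_j$ are at most $3\omega_j$;
- $g_2\le g+2\varepsilon$ and $G_2(\star)\ge G(\star)-\varepsilon$;
- on the diagonal, the dense defects vanish and $\partial_{s_j}G_2<\partial_{t_j}G_2$.

The last inequality uses multilinearity in $s$. Comparing with the highest diagonal point shows that $\partial_{t_j}G_2>0$ whenever $s=\mathbf 0$.

**Step 3: saturation.** We now make $s$ irrelevant when $t$ is large. Let $\tau_j=2C/(\rho\omega_j)$ for $j\in J_R$. Choose $A\ge4C+3\sum_j\omega_j$ with $A\min\{\ell_j,1-\ell_j\}\ge2C/h$ for all dense $j$. For $r\le\mathbf 1$, put
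$$G^+=G_2+\rho\langle\omega_R,t\rangle,\qquad L=G_2(r+h\mathbf 1,\mathbf 0,t+\tau)+A\Big(1+\sum_{j\in J_D}(1-m_j)\Big).$$
In the monotone case, use $L=A+\frac\rho2\langle\omega_R,t\rangle$ instead.

We claim that $G^+-L$ is non-decreasing in every variable. This is clear in the monotone case, and it is clear for $s$. Consider another variable, with unit vector $\mathbf e$ and shift $d\in\{h,\tau_j\}$. Writing $z=(r,t)$, concavity gives
$$\partial G_2(z,s)\ge\frac{G_2(z+d\mathbf e,s)-G_2(z,s)}d\ge\frac{G_2(z+d\mathbf e,\mathbf 0)-G_2(z,\mathbf 0)-2C}d\ge\partial G_2(z+d\mathbf e,\mathbf 0)-\frac{2C}d.$$
Shifting the remaining variables only lowers the last derivative. The linear terms of $G^+$ and $L$ pay for $2C/d$, which proves the claim.

The derivative bounds give $G^+-L\ge\frac\rho2\langle\omega_R,t\rangle-A'$, where $A'$ depends only on the template. So the template determines a number $T^\circ\ge T$ such that $G^+-L\ge1$ whenever $\|t\|_\infty\ge T^\circ$. We set $T^*=T^\circ+5+\|\tau\|_\infty$, and define, for $t\le T^\circ+3$,
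$$G_3=L+\operatorname{cap}_{0,1}(G^+-L).$$

This is a smooth minimum of two functions with a monotone difference (compare [10]). Its gradient is a convex combination of $\nabla G^+$ and $\nabla L$. Its Hessian is the same combination of their Hessians, plus a term that is entrywise non-positive by the claim. Hence $G_3$ is non-negative, DR, non-decreasing in $s$ and $t$, and has zero dense defects. Also, $G_3\le G^+$, $\nabla G_3\le\nabla G^+$, and $G_3(\star)=G_2(\star)$ because $A\ge G_2(\star)$.

Where $\|t\|_\infty\ge T^\circ$, the function $G_3$ equals $L$ plus a constant. Thus $\Theta_j=\partial_{s_j}G_3-\partial_{t_j}G_3$ is negative there, as it is on the diagonal. By compactness, $\Theta_j\le-2\kappa'$ on both sets for some $\kappa'>0$.

**Step 4: masking.** Finally, we make the first small part of $s$ act like $t$. Let $\phi$ be smooth and zero on $(-\infty,-\kappa']$, with $0\le\phi'\le1$ and $\phi(z)\ge z+\kappa'/2$. Define
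$$\Gamma(r,s',\zeta,t)=G_3(r,s',t+\zeta)+\sum_{j\in J_R}\zeta_j\,\phi\big(\Theta_j(r,s',t)\big).$$

At $\zeta=\mathbf 0$, all second derivatives of $\Gamma$ are non-positive. The only non-obvious case is the derivative in $\zeta_j$ and a variable outside $\zeta$, which equals $(1-\phi')\partial\partial_{t_j}G_3+\phi'\partial\partial_{s_j}G_3$. At $\zeta=\mathbf 0$ we also have $\partial_{\zeta_j}\Gamma-\partial_{s'_j}\Gamma=\phi(\Theta_j)-\Theta_j\ge\kappa'/2$.

For small $\theta>0$, let $\zeta=\operatorname{cap}_{\theta,2\theta}(s)$ and $\psi=\operatorname{cap}_{T^\circ+2,T^\circ+3}$. Put
$$\hat G=\kappa\,\Phi(m,s+t)+\begin{cases}\Gamma(r,s-\zeta,\zeta,t)&\|t\|_\infty\le T^\circ+1,\\ G_3(r,\mathbf 0,\psi(t+\zeta))&\|t\|_\infty\ge T^\circ.\end{cases}$$
The two branches agree on their overlap. The second is DR by (D3).

In the first branch, each second derivative is a convex combination of second derivatives of $\Gamma$, possibly plus $\zeta_j''(\partial_{\zeta_j}\Gamma-\partial_{s_j'}\Gamma)\le0$. So DR and the required monotonicity fail by only $O(\theta)$, and $\kappa\Phi$ repairs this. Likewise $\hat G(\star)\ge G_3(\star)$, so the negative slack gives (W1).

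Let $\nu=\theta/(T^\circ+5)$. At a regular point, each $j\in J_R$ has $s_j<\theta$ or $t_j>T^\circ+3$. Moreover, $\phi(\Theta_j)$ vanishes near the diagonal. Hence, in a neighborhood of any regular point,
$$\hat G=G_3(r,\mathbf 0,\psi(s+t))+\kappa\,\Phi(m,s+t).$$
This gives (W2). It also gives (W3), because $G_3\le G^+$, and $g_2$ is non-decreasing in its sparse variables with derivatives at most $6\omega_j$ in all variables. Finally, $\partial_{a_j}\hat G$ is largest at the origin, where (W2) bounds it by $\ell_j(6\omega_j+\kappa)$. This gives (W4). ∎

## 5 An Optimal Algorithm

In this section, we prove the following theorem, and then derive Theorem 1.2 from it.

**Theorem 5.1.** *Let $P\subseteq Q\subseteq[0,1]^N$ be solvable convex sets, let $\Delta$ be as in Theorem 1.2, and suppose that a point $q\in P$ with $q\le(1-\delta)\mathbf 1$ is given. For constant $\varepsilon$ and $\delta$, there is a $(\gamma-O(\varepsilon))$-approximation for $(P,Q)$ that runs in time polynomial in $n$ and $\Delta$. The constant in $O(\varepsilon)$ is absolute.*

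### 5.1 Preprocessing

We first bound the gains available in $Q$ by a single linear function.

**Lemma 5.2.** *After rescaling $f$, one can find $x^0\in Q$ with $F(x^0)\ge1/2$ and a vector $w\ge\mathbf 1/n$ such that the following holds. The function $H(x)=F((1-\varepsilon)x+\varepsilon x^0)$ is defined on $[0,1+3h]^N$, obeys $\nabla H\le w$, and satisfies*
$$H(\mathbf 0)+\langle w,x\rangle\le C\qquad\text{for all }x\in Q.\tag{2}$$

*Proof.* Let $z^0=\mathbf 0$. For $k=1,\dots,r$, let $x^{(k)}\in Q$ maximize $\langle\nabla F(z^{k-1})^+,x\rangle$, and set $z^k=z^{k-1}+\frac\varepsilon{2r}x^{(k)}$. Take $x^0=q/2+z^r/\varepsilon\in Q$. Since $x^0\le1-\delta/2$, the function $H$ is defined on the stated box. Also, (D1) gives $F(z)\le2F(x^0)/\delta$ for all $z\le x^0$.

Let $\Sigma=\max_{x\in Q}\langle\nabla H(\mathbf 0)^+,x\rangle$. Repeat the $r$ steps, but in step $k$ raise only the coordinates where $\nabla F(z^k)$ is positive. The new points stay below $z^k\le\varepsilon x^0$. So step $k$ gains at least
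$$\tfrac\varepsilon{2r}\langle\nabla F(z^k)^+,x^{(k)}\rangle\ge\tfrac\varepsilon{2r}\big(\Sigma-O(n^2M/r)\big).$$
Summing gives $H(\mathbf 0)+\Sigma\le6F(x^0)/(\varepsilon\delta)+O(n^2M/r)$.

The left side is at least $\max_QH\ge(1-\varepsilon)^2M/\Delta^2$. Thus a polynomial $r$ gives $H(\mathbf 0)+\Sigma\le8F(x^0)/(\varepsilon\delta)$. Rescale so that $F(x^0)\in[1/2,1]$, and let $w_u$ exceed $\partial_uH(\mathbf 0)^+$ by between $1/n$ and $2/n$. ∎

After this rescaling, $M=O(C\Delta^2)$. The next lemma finds a set of bounded weight outside of which extra mass is nearly harmless.

**Lemma 5.3.** *Given $Z\in[0,1+3h]^N$, one can find $U\subseteq N$ with $w(U)\le2H(Z)/\rho+1$ and the following property. Let $Z^U$ be $Z$ raised to $1+3h$ on $U$. For every $z\le Z^U$ and every $d\in[0,1]^N$ supported on $\{u\notin U:Z_u\le h\}$,*
$$H(z+d)\ge H(z)-\rho\langle w,d\rangle.$$

*Proof.* Let $U$ minimize the submodular function $U\mapsto H(Z^U)+\frac\rho2w(U)$ up to an error of $\frac\rho{2n}$. Comparing with $\varnothing$ bounds $w(U)$. Comparing with $U\cup S$, and using $w\ge\mathbf 1/n$, gives $H(Z^{U\cup S})\ge H(Z^U)-\rho w(S)$ for every $S$.

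Let $S$ contain each $u$ in the support of $d$ independently with probability $d_u/(1+3h-Z_u)\le d_u$. Multilinearity gives the claim for $z=Z^U$, and DR extends it to smaller $z$. ∎

### 5.2 Dense and Sparse Elements

Let $P'=(1-\varepsilon)P+\varepsilon q$. Then $P'\subseteq P\cap[0,1-6h]^N$. Fix $y\in P'$ and a scale $T\ge1$.

**Dense elements.** Apply Lemma 5.3 to the vector $Z$ that equals $1+3h$ where $y_u>h/T$ and equals $Ty_u$ elsewhere. Let $D=U\cup\{u:y_u>h/T\}$. Let $\hat Z$ equal $1$ on $D$ and $Ty$ elsewhere.

For $u\in D$, let $\pi_u$ be $w_u$ plus an upper estimate, within $1/n$, of $\partial_uH(\hat Z)^-$. Then $|\partial_uH|\le\pi_u$ below $\hat Z$. For $u\notin D$, let $\pi_u=w_uy_u$.

Since $Z\le(2T/h)y$, inequality (2) bounds $H(Z)$, $w(D)$ and $H(\hat Z)$ in terms of $T$, $\varepsilon$ and $\delta$. By (D1), $\sum_u\partial_uH(\hat Z)^-\le H(\hat Z)/h$. So $\sum_u\pi_u\le W$ for a constant $W=W(T)\ge C$.

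Define
$$\tilde H(z)=H(z)+\rho\sum_{u\notin D}w_uz_u,\qquad\operatorname{dist}(z,x)=\sum_{u\in D}\pi_u|z_u-x_u|+\sum_{u\notin D}w_u(z_u-x_u)^+.$$

**Observation 5.4.** *If $z\le\hat Z$ and $x\in Q$, then $\tilde H(z)\le H(x)+2\operatorname{dist}(z,x)+\varepsilon$.*

*Proof.* Let $z'$ equal $x$ on $D$ and $\min\{z,x\}$ elsewhere. The derivative bounds give $\tilde H(z)\le\tilde H(z')+2\operatorname{dist}(z,x)$. Lemma 5.3 and (2) give $\tilde H(z')\le\tilde H(x)\le H(x)+\varepsilon$. ∎

**The table.** Fix $\xi\le\varepsilon h/(TW)$ with $1/\xi$ integral, and let $K=K(T,\xi)$ be as in Lemma 3.2. The *level* of $u\in D$ is $\bar y_u=\xi(\lfloor y_u/\xi\rfloor+1)\in(0,1)$.

List all templates of scale $T$ that have at most $K$ types and $K$ points, total mass at most $2W$, levels and point coordinates in $\xi\mathbb Z$, and masses and probabilities in $(\xi/K)\mathbb Z$. The list is finite. For each listed template and each multiple $\gamma'\in[0,1]$ of $\varepsilon$, fix a certificate if one exists, and a witness otherwise. The *value* of a template is its largest certified $\gamma'$ (zero is always certified).

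**Sparse elements.** Let $\bar T$ be the largest range on the list. Choose a constant $T'\ge\bar T/h$ so large that $4/T'\le\nu$ for all fixed witnesses,
$$(e^{1/T'}-1)C\le\varepsilon,\qquad\text{and}\qquad 2(C+2W+\bar TC)/\rho+1\le\varepsilon T'.$$
Let $R_0=\{u\notin D:0<y_u\le1/T'\}$. Apply Lemma 5.3 again, now to the vector equal to $1+3h$ on $D$, to $\bar Ty$ on $R_0$, and to zero elsewhere. Remove the resulting set from $R_0$ to obtain $R$. The removed set has weight at most $\varepsilon T'$, so
$$\pi(R_0\setminus R)\le\varepsilon.\tag{3}$$

The algorithm uses the scales $T_0=1$ and $T_{k+1}=(T_k)'$, for $0\le k<\lceil2C/\varepsilon\rceil$. These scales and their tables do not depend on the input.

**Fitting a template.** An *assignment* is a non-negative matrix $\Lambda\in\mathbb R^{N\times J}$ of the following form. The row of $u\in D$ is a probability vector on the dense types of level $\bar y_u$. The row of $u\in R$ is supported on the sparse types and has sum at most $1$. All other rows are zero. Writing $\sigma_u=1-\sum_j\Lambda_{uj}$, we also require
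$$\sum_u\pi_u\Lambda_{uj}\le\omega_j\quad(j\in J),\qquad\sum_u\pi_u\sigma_u\le3\varepsilon.\tag{4}$$

Let $z(v)_u$ be $(\Lambda v)_u$ for $u\in D$, and $y_u(\Lambda v)_u$ otherwise. We minimize
$$\sum_ip_i\operatorname{dist}(z(v^i),x^i)$$
over assignments $\Lambda$ and points $x^i\in Q$, up to an error of $\varepsilon$. This is a convex program. The template *fits* if the solution found has cost at most $5\varepsilon$.

For a fitting template of value $\gamma'$ with certificate $(\lambda_j)$, define the *direction* $\mathbf d\in\mathbb R^N$ by
$$\mathbf d_u=\gamma'w_u\sigma_u+\sum_j\Lambda_{uj}\int_V\lambda_j(v)\,\partial_u\tilde H(z(v))\,dv.$$
This vector is polynomially bounded and can be estimated by sampling. As the defects are bounded, making the certificates rational costs only an additional $\varepsilon$ in (1).

### 5.3 The Algorithm and Its Analysis

> **Algorithm 1: Template Ascent**
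>
> 1. Compute $x^0$, $H$ and $w$ by Lemma 5.2. Set $y\gets q$.
> 2. Repeat for polynomially many rounds:
>    - For each scale, compute $D$ and $R$, and try to fit each listed template.
>    - Select a fitting template of largest value, and record its points $x^i$.
>    - Move $y$ a small step along its direction $\mathbf d$, and project onto $P'$.
> 3. Return the best among $x^0$ and the points $(1-\varepsilon)x+\varepsilon x^0$, where $x$ ranges over the recorded points.

We first show that every fitting template is useful, and then that a template of high value always fits.

**Lemma 5.5.** *If a template of value $\gamma'$ fits, then every $o\in P'$ obeys*
$$\gamma'H(o)\le\max_iH(x^i)+\langle\mathbf d,o-y\rangle+O(\varepsilon).$$

*Proof.* For $u\in D$, let $\bar o_u=o_u+\bar y_u-y_u\in[0,1]$. Let $G_0(a,b,s,t)$ be the value of $\tilde H$ at the point with coordinates
$$\bar o_u(\Lambda a)_u+(1-\bar o_u)(\Lambda b)_u\quad(u\in D),\qquad o_u(\Lambda s)_u+y_u(\Lambda t)_u\quad(u\notin D).$$
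Define $G(a,b,s,t)=\min_{s\le s'\le\mathbf 1}G_0(a,b,s',t)$.

Partial minimization over a sublattice preserves submodularity [15]. By concavity, the minimum is attained with each $s'_j\in\{s_j,1\}$, so $G$ is also concave in each coordinate. Clearly, $G$ is non-decreasing in $s$. The second application of Lemma 5.3 gives $G=G_0$ at $s=\mathbf 0$. Property (M2) follows from $\nabla\tilde H\le2w$, (2) and (4). Thus $G$ is a model, with $g(v)=\tilde H(z(v))$.

Its defects satisfy
$$e_j(v)\le\sum_u\Lambda_{uj}\,\partial_u\tilde H(z(v))\,(o_u-y_u).$$
For dense $j$ this is an equality, by the chain rule and $\bar o_u-\bar y_u=o_u-y_u$. For sparse $j$ it follows from $G\le G_0$ and (D1).

Next, $G(\star)$ is the value of $\tilde H$ at a point obtained from $o$ by removing $\sigma\odot o$ and raising the coordinates in $D$ by at most $\xi$. By (D1), the raise costs at most $\xi C/h\le\varepsilon$. So (4) gives
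$$G(\star)\ge H(o)-\langle w\odot\sigma,o\rangle-\varepsilon\ge H(o)-\langle w\odot\sigma,o-y\rangle-4\varepsilon.$$
Finally, Observation 5.4 gives $\sum_ip_ig(v^i)\le\max_iH(x^i)+11\varepsilon$. Substituting these three bounds into (1) proves the lemma. ∎

**Lemma 5.6.** *For every $y\in P'$, some listed template of value at least $\gamma-\varepsilon$ fits.*

*Proof.* Let $\mu$ be the measure that Lemma 3.1 gives for $y$.

*Choosing the scale.* Consider the two quantities
$$\sum_{u:\,1/T'<y_u\le h/T}w_uy_u\qquad\text{and}\qquad\sum_uw_u\,\mathbb E_\mu\big[\min\{x_u,T'y_u\}-\min\{x_u,Ty_u\}\big].\tag{5}$$
By (2), each of them sums to at most $C$ over all scales. Fix a scale at which both are at most $\varepsilon$.

*Building the template.* Apply Lemma 3.2 to $D\cup R$ with the normalized weights $\pi$. The initial cells are $R$ and the level sets of $D$. Use $X_u(x)=x_u$ on $D$, and $X_u(x)=\min\{x_u/y_u,T\}$ on $R$.

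The cells $A_j$ become the types, and the vectors $v^i$ become the points. Obtain $\omega_j$ by rounding $\pi(A_j)$ to a multiple of $\xi/K$, up for dense cells and down for sparse cells. Discard sparse cells with $\omega_j=0$. Round the probabilities so that $\sum_i|p_i-\mu(B_i)|\le\xi$. This template is on the list.

*The template fits.* For $u\in A_j$, let $\Lambda_{uj}=1$ if $j$ is dense, and $\Lambda_{uj}=\omega_j/\pi(A_j)$ if $j$ is sparse. The unassigned mass comes from the first quantity in (5), from (3), and from rounding. Each contributes at most $\varepsilon$, so (4) holds.

Let $x^i=\mathbb E_\mu[x\mid B_i]$, which is in $Q$ by convexity. For $u\in R$ we have $x^i_u\ge y_u\mathbb E[X_u\mid B_i]$. Part 2 of Lemma 3.2 therefore bounds the cost by $3\xi W+\xi TW\le4\varepsilon$, where the second term accounts for rounding the probabilities.

*The template has high value.* Let $\gamma'$ be the largest multiple of $\varepsilon$ not exceeding $\gamma$. Suppose it has no certificate, and let $\hat G$ be the fixed witness. We construct a $y$-balanced function $G^\sharp(a,b)$ that contradicts Lemma 3.1.

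Write $\operatorname{avg}_j$ for the $\pi$-average over $u\in A_j$. For a dense type $j$, substitute into $\hat G$
$$a_j\gets\operatorname{avg}_j\Big[\frac{y_u}{\ell_j}a_u+\Big(1-\frac{y_u}{\ell_j}\Big)b_u\Big],\qquad b_j\gets\operatorname{avg}_j[b_u].$$
For $u\in R$, put $\lambda=1/T'$, $k_u=(1-y_u)b_u/y_u$ and $\Psi(z)=e^\lambda(1-e^{-\lambda z})/\lambda$. Define
$$s_u=1-(1-a_u)e^{-\lambda k_u},\qquad t_u=\Psi(a_u+k_u)-s_u.$$
For a sparse type $j$, substitute $s_j\gets\operatorname{avg}_j[s_u]$ and $t_j\gets\operatorname{avg}_j[t_u]$.

As a function of $(a_u,k_u)$, $s_u$ has first derivatives in $[0,e^{-\lambda k_u}]$ and second derivatives in $[-\lambda e^{-\lambda k_u},0]$. Also, $\Psi'(a_u+k_u)\ge e^{-\lambda k_u}$ and $\Psi''=-\lambda\Psi'$. Thus $s_u$ and $t_u$ are non-decreasing and DR, and they vanish at the origin. By (D3), $G^\sharp$ is DR.

Now let $a=b=x$, so that $a_u+k_u=x_u/y_u$. Since $y_u\le\lambda$,
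$$s_u\le\min\{1,2\lambda x_u/y_u\}\le4\lambda\Psi(x_u/y_u)\le\nu(s_u+t_u).$$
So the diagonal maps to regular points. Moreover, $s_u+t_u$ depends only on $y_ua_u+(1-y_u)b_u$. By (W2) and the chain rule, $G^\sharp$ is $y$-balanced.

At $(\mathbf 1,\mathbf 0)$ we have $b_j=0$, $s_j=1$ and $a_j\ge1-\xi/\ell_j$. Hence (W4) gives
$$G^\sharp(\mathbf 1,\mathbf 0)\ge\hat G(\star)-14\xi W\ge\hat G(\star)-14\varepsilon.$$

For $x\in B_i$, part 1 of Lemma 3.2 lets us apply (W3). Dense types have $0\le z_j-v^i_j\le\xi$. Since $\Psi(z)\le e^\lambda\min\{z,T'\}$, sparse types have
$$(z_j-v^i_j)^+\le\xi+\operatorname{avg}_j\big[e^\lambda\min\{x_u/y_u,T'\}-\min\{x_u/y_u,T\}\big].$$
Sparse types also have $\omega_j\le\pi(A_j)$. So (2) and (5) yield
$$\mathbb E_\mu\sum_j\omega_j(z_j-v^i_j)^+\le2\xi W+\varepsilon+(e^\lambda-1)C\le4\varepsilon,\qquad\rho\sum_{j\in J_R}\omega_jz_j\le\rho e^\lambda C\le2\varepsilon.$$
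Rounding the probabilities changes the average of the $c_i$ by at most $9\xi TW\le9\varepsilon$. With (W1), we get
$$\mathbb E_\mu[g^\sharp]\le\sum_ip_ic_i+38\varepsilon<\gamma'\hat G(\star)-21\varepsilon<\gamma\,G^\sharp(\mathbf 1,\mathbf 0).$$
This contradicts Lemma 3.1. ∎

*Proof of Theorem 5.1.* Let $o^*$ maximize $F$ over $P$, and let $o=(1-\varepsilon)o^*+\varepsilon q\in P'$. By (D2), $H(o)\ge(1-\varepsilon)^4F(o^*)$.

The directions have polynomial norm, and $P'$ has diameter at most $\sqrt n$. By the regret bound for projected gradient ascent [17], polynomially many rounds bring the average of $\langle\mathbf d,o-y\rangle$ below $\varepsilon$. This tolerates sufficiently small inverse-polynomial errors in the directions and projections.

By Lemmas 5.5 and 5.6, some recorded point $x$ has $H(x)\ge(\gamma-\varepsilon)H(o)-O(\varepsilon)$. Here $H(x)$ is the value of the candidate $(1-\varepsilon)x+\varepsilon x^0\in Q$. The candidate $x^0$ has value at least $1/2$, so the additive error is an $O(\varepsilon)$ fraction of the value of the best candidate. ∎

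### 5.4 Proof of Theorem 1.2

In the general case, let $\delta=\varepsilon/(200\beta)$. Maximize $\min_uy_u$ and $\min_u(1-y_u)$ over $P$, each up to an error of $\delta$. If both results are below $\delta$, then Lemma 6.1 below gives $\gamma<\varepsilon$, and any output suffices.

Otherwise, Theorem 5.1 applies either to the instance or to its complement, which consists of $f(N\setminus\cdot)$ and $(\mathbf 1-P,\mathbf 1-Q)$. The map $G(a,b)\mapsto G(\mathbf 1-b,\mathbf 1-a)$ shows that complementing preserves $\gamma$.

In the monotone case, replace $P$ and $Q$ by their down-closures and take $q=\mathbf 0$. This does not lower $\gamma$. Indeed, let $G$ be $y$-balanced and $y'=y+z\odot(\mathbf 1-y)$ with $z\in[0,1]^N$. Then $G(a,b+z\odot(a-b))$ is $y'$-balanced, has the same diagonal, and is no smaller at $(\mathbf 1,\mathbf 0)$.

Each oracle answer for a down-closure comes with a dominating point of the original set. So the output can be raised to a point of $Q$. Rescaling $\varepsilon$ completes the proof. ∎

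## 6 Inapproximability Results

This section proves Theorem 1.3 and the bound on $\gamma$ used in Section 5.4.

*Proof of Theorem 1.3.* Fix $y\in P$ and a $y$-balanced $G$ with $\max_Qg<\alpha G(\mathbf 1,\mathbf 0)$, and let $\sigma>0$ be small. Choose a rational $y'$ that agrees with $y$ on its integral coordinates, such that $y'=(1-\sigma)y+\sigma z$ and $y=(1-\sigma)y'+\sigma z'$ for some $z,z'\in[0,1]^N$. Then
$$G'=(1-\sigma)G+\sigma g(z\odot a+(\mathbf 1-z)\odot b)$$
is $y'$-balanced and has diagonal $g$.

If $y'_u=0$, then $\partial_{a_u}G'$ vanishes at the lowest and highest corners, and hence everywhere. Similarly, $G'$ ignores $b_u$ if $y'_u=1$. Drop these variables, and let $d$ be the Euclidean norm of $a-b$ on the fractional coordinates of $y'$.

Put $m=y'\odot a+(\mathbf 1-y')\odot b$. By balance, $E=G'-g(m)$ obeys $E=O(d^2)$ and $\nabla E=O(d)$. Let $\phi\colon\mathbb R\to[0,1]$ be smooth, equal to $0$ below $-2$ and to $1$ above $-1$. Define
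$$\tilde G=g(m)+\phi(\eta\ln d)\,E+\sigma\Phi(m).$$
The cutoff has gradient $O(\eta/d)$ and Hessian $O(\eta/d^2)$. So the first and second derivatives of $\tilde G-\sigma\Phi$ are within $O(\eta)$ of convex combinations of those of $G'$ and $g(m)$. For small $\eta$, the function $\tilde G$ is therefore DR, and it is non-decreasing in the monotone case. Moreover, it depends only on $m$ when $d\le e^{-2/\eta}$.

Take $k$ with $ky'$ integral. Let $O$ contain $ky'_u$ uniformly random copies of each $u$. Define $f_O(S)=\tilde G(a,b)$, where $a_u$ and $b_u$ are the fractions that $S$ takes of the copies of $u$ inside and outside $O$. This function is non-negative and submodular.

For a fixed $S$, the vector $m$ does not depend on $O$. By Hoeffding's inequality, $f_O(S)$ equals $f_0(S)=g(m)+\sigma\Phi(m)$ except with probability $e^{-\Omega(k)}$. For small $c$, an algorithm making fewer than $e^{ck}$ queries thus has the same run on $f_O$ and on $f_0$ with probability $1-o(1)$. Its output on $f_0$ is independent of $O$, so its expected value on $f_O$ is at most $\max_Qg+2\sigma+o(1)$.

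On the other hand, $(1-\sigma)\mathbf 1_O+\sigma z'$ lies in $P^{(k)}$, where $z'_u$ is placed on every copy of $u$. By (D2), its value is at least $(1-\sigma)^3G(\mathbf 1,\mathbf 0)$. For small $\sigma$ and large $k$, the ratio is below $\alpha$. ∎

The last lemma embeds the directed cut instance of [5, 16] into an arbitrary convex set.

**Lemma 6.1.** *Let $\kappa_0=\max_{y\in P}\min_uy_u$ and $\kappa_1=\max_{y\in P}\min_u(1-y_u)$ be positive, and let $Q\subseteq P_\beta$. In the general case, $\gamma(P,Q)\le96\beta\max\{\kappa_0,\kappa_1\}$.*

*Proof.* Let $c=6\max\{\kappa_0,\kappa_1\}$. We may assume $c\le1$. Let $y$ be the average of the two maximizers.

By the minimax theorem, some probability vector $\pi$ has $\langle\pi,y'\rangle\le\kappa_0$ for all $y'\in P$. Condition $\pi$ on the event $y_u\le c/3$, which has probability at least $1/2$. Now $\langle\pi,x\rangle\le2\beta\kappa_0$ on $Q$, and $k_u=c/y_u\in[3,2c/\kappa_0]$ on the support of $\pi$. Define the non-decreasing DR functions
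$$A=\sum_u\pi_u\big[1-(1-a_u)(1-b_u)^{k_u-1}\big],\qquad B=\sum_u\pi_u\big[1-(1-b_u)^{k_u}\big].$$
On the diagonal, $A=B$, and the gradient of $cA+(1-c)B$ in $(a_u,b_u)$ is proportional to $(y_u,1-y_u)$. For $x\in Q$, we have $B(x,x)\le\sum_u\pi_uk_ux_u\le4c\beta$.

Repeat this construction for $\mathbf 1-P$, with $(a,b,y)$ replaced by $(\mathbf 1-b,\mathbf 1-a,\mathbf 1-y)$. This gives non-increasing DR functions $A'$ and $B'$. Every $x\in Q$ dominates a point of $P$, so $B'(x,x)\le4c$.

By the product rule, $G=AA'+\frac{1-c}cBB'$ is DR and $y$-balanced. It has $G(\mathbf 1,\mathbf 0)\ge1$, while $g=BB'/c\le16c\beta$ on $Q$. ∎
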